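# A sharp degree threshold for generalized bootstrap weights in convex minimization of growing order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the generalized bootstrap for minimizers of convex U-statistics whose order $m=o(n)$ may grow with the sample size $n$. The criteria are locally Lipschitz and have a smooth, non-degenerate risk. The weights are non-negative and independent of the data. When the first projection of the subgradient has variance of order $1/m$, we show that weights of polynomial degree $r$ can be consistent for all such problems if and only if $m^2=o(rn)$. The lower bound needs no exchangeability or moment assumption on the weights, and an explicit scheme attains it. With multinomial input, the additive weights of Bose and Chatterjee are consistent on this class exactly when $m=o(n^{1/3})$. No additive scheme goes beyond $m=o(n^{1/2})$, whereas product weights are consistent for all $m=o(n)$.

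*MSC:* primary 62G09; secondary 62G20; 62F40; 60E15

*Keywords:* Bootstrap; $M_m$ estimators; Infinite-order U-statistics; Lower bounds; Non-negative polynomials

## 1. Introduction

Consider i.i.d. observations $Z_1,\dots,Z_n$ and a measurable criterion $f(a,z_1,\dots,z_m)$, convex in $a\in\mathbb R^d$ and symmetric in the $z_i$. Write $\mathcal S$ for the family of $m$-subsets of $\{1,\dots,n\}$, $\mu$ for the uniform distribution on $\mathcal S$, and $Z_s=(Z_i)_{i\in s}$. The parameter $a_*$ and its $M_m$ estimator $a_n$ minimize, respectively,

$$Q(a)=Ef(a,Z_1,\dots,Z_m),\qquad Q_n(a)=\sum_{s\in\mathcal S}\mu(s)f(a,Z_s).$$

By a *scheme* we mean non-negative random weights $(w_s)_{s\in\mathcal S}$ that are independent of the data. Put $\pi(s)=w_s/\sum_{s'} w_{s'}$, with $\pi=\mu$ if all the weights vanish. The bootstrap estimator $a_{nB}$ minimizes the convex function

$$Q_{nB}(a)=\sum_{s\in\mathcal S}\pi(s)f(a,Z_s).$$

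For fixed $m$, Bose and Chatterjee (2003) proved consistency for a wide class of schemes, building on Niemiro (1992) and Bose (1998). They singled out two ways of constructing $w_s$ from weights $w_1,\dots,w_n$ on the observations:

$$\text{(a)}\quad w_s=\prod_{i\in s}w_i,\qquad\qquad \text{(b)}\quad w_s=m^{-1}\sum_{i\in s}w_i .$$

They pointed out that (b) is much cheaper, reported similar performance in simulations, and raised the question of comparing consistent schemes theoretically.

The economy of (b) comes from its low degree. Say that $\pi$ has *degree at most $r$* if

$$\pi(s)=\sum_{T\subset s,\ |T|\le r}c_T\qquad(s\in\mathcal S)$$

for some real coefficients $c_T$ of arbitrary sign. A scheme has degree at most $r$ if every realization does. Every replicate of $Q_{nB}$ is then a linear combination of the same $O(n^r)$ functions $\sum_{s\supset T}f(\cdot,Z_s)$. The weights

$$w_s=\sum_{T\subset s,\ |T|=r}\ \prod_{i\in T}w_i \tag{1.1}$$

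run from (b), at $r=1$, to (a), at $r=m$.

We determine how small the degree can be when $m$ grows with $n$. Growing orders occur in permutation-invariant medians of means (Minsker, 2023) and in quantile forests (Athey et al., 2019). For the Lipschitz criteria of Section 2, with $m=o(n)$ and a first projection whose variance is of order $1/m$, the answer is as follows.

| Weights | Exact range of consistency on the class |
|---|---|
| (b), multinomial $w_i$ | $m=o(n^{1/3})$ |
| best scheme of any fixed degree | $m=o(n^{1/2})$ |
| (1.1), multinomial $w_i$ | $m^3=o(r^2n)$ |
| best scheme of degree at most $r$ | $m^2=o(rn)$ |
| (a), multinomial $w_i$ | all $m=o(n)$ |

Thus the degree has to be large compared with $m^2/n$, the expected overlap of two random subsamples. The main step is the lower bound. It rests on an inequality showing that a non-negative weight function of low degree can change the inclusion probabilities of the observations only slightly. For the matching construction we show that $Q_n$ is nearly quadratic around the random point $a_n$ at scales down to $m/n$, with no logarithmic loss.

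Later work on fixed orders includes Han (2022), who bootstraps M-estimators based on U-processes, and Brunel (2025), who treats constrained convex U-estimation. For growing orders, most results concern the U-statistic itself. See Peng et al. (2022) for normality, Peng et al. (2021) for variance estimation, and Song et al. (2019) and the preprint arXiv:2612.39910 for the bootstrap. A U-statistic is linear in the weights, so a small perturbation can simply be rescaled and the present obstruction does not arise.

The closest work to our positive result is Ritzwoller and Syrgkanis (2026). They linearize high-dimensional U-statistics with error $m/n$, up to logarithms, and justify half-sampling for subsampled moment estimators. It is also classical that a very small perturbation cannot bootstrap a sample quantile (Shao and Wu, 1989; Arcones, 2003). Our lower bound shows that low degree forces this failure, however the weights are chosen. We know of no earlier bound in terms of the degree.

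Section 2 states the results, and the appendix proves them.

## 2. Lower bound and bootstrap representation

Fix sequences $m=m_n\ge2$, $1\le r=r_n\le m$ and $\nu=\nu_n\in(0,1]$, and put

$$\rho=m/n,\qquad \theta=r/m,\qquad \ell=\nu/\rho,\qquad \varepsilon=(\rho\nu)^{1/2}.$$

*We assume throughout that $\ell\to\infty$.* In particular $\rho\to0$. Here $\ell$ is an effective sample size and $\varepsilon$ is the order of $a_n-a_*$. The table above is the case $\nu=1$.

The criterion and the law of $Z_1$ may depend on $n$, while $d$ is fixed. Let $g(a,z)$ be a measurable subgradient of $f$, symmetric in $z$, and put $g_1(Z_1)=E[g(a_*,Z_1,\dots,Z_m)\mid Z_1]$. Let $\mathcal M$ be the class of sequences of problems that satisfy the following conditions.

(A1) The criterion is integrable for each $a$. It is Lipschitz in $a$ on $|a-a_*|\le1$, with a constant that does not depend on $n$ or $z$.

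(A2) For some $c>0$, $Q$ is twice continuously differentiable on $|a-a_*|<c\nu$. With $H=\nabla^2Q(a_*)$, we have $\nabla^2Q(b_n)-H\to0$ whenever $|b_n-a_*|=o(\nu)$.

(A3) The eigenvalues of $H$ and of $\Sigma=m\nu^{-1}\operatorname{Cov}g_1(Z_1)$ are bounded away from $0$ and $\infty$.

Minimizers are selected measurably, and are defined arbitrarily where none exists. Write $P_B$ for probability given the data. A scheme is *consistent on $\mathcal M$* if there are constants $\sigma=\sigma_n>0$ such that, for every member of $\mathcal M$,

$$\sup_{x\in\mathbb R^d}\left|P_B[\sigma^{-1}(a_{nB}-a_n)\le x]-P[a_n-a_*\le x]\right|=o_P(1). \tag{2.1}$$

One example gives all our lower bounds. Let the $Z_i$ be standard exponential, take any $\alpha\in[\nu/4,\nu/2]$, and set

$$f(a,z)=\big(a-m\min_i z_i\big)_+-\alpha a. \tag{2.2}$$

Then $a_n$ is the $\alpha$-quantile of the rescaled subsample minima. The smallest minimizers have the form $a_n=mZ_{(j_0)}$ and $a_{nB}=mZ_{(J)}$, where the $Z_{(j)}$ are the order statistics and $j_0$ is non-random.

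**Theorem 2.1.** *Example (2.2) belongs to $\mathcal M$. There is an absolute constant $C$ such that, for $m\ge4$, every scheme of degree at most $r$ and every integer $1\le x\le \ell/4-1$,*

$$P[|J-j_0|>x]\le C(1+\theta\ell)/x. \tag{2.3}$$

*Suppose that $\theta\ell$ is bounded along a subsequence. Then for each $\eta>0$ there is $c>0$ such that, eventually along that subsequence, the conditional law of $a_{nB}$ has an atom of mass at least $c$ with probability at least $1-\eta$.*

**Remark 2.1.** The law of $a_n$ is continuous, and an atom survives every data-dependent transformation. Hence no centring or scaling restores consistency. The choice of minimizer is not the cause: for a given scheme, the minimizers are almost surely unique for all but countably many $\alpha$.

For the positive result, let $\pi_i=\sum_{s\ni i}\pi(s)$ and $\pi_{ij}=\sum_{s\ni i,j}\pi(s)$, and put $W_i=\sigma^{-1}(\pi_i/\rho-1)$. Note that $\sum_iW_i=0$. A scheme is *exchangeable* if its law is invariant under relabelling of $\{1,\dots,n\}$. We use the conditions

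$$\pi_{ij}\le\pi_i\pi_j\ \ (i\ne j),\qquad n^{-1}\sum_iW_i^2\xrightarrow{P}1, \tag{2.4}$$

$$n^{-1}\sum_iW_i^2\,1\{|W_i|>\eta\ell^{1/2}\}\xrightarrow{P}0\quad\text{for every }\eta>0. \tag{2.5}$$

**Theorem 2.2.** *Assume (A1)–(A3). Let an exchangeable scheme satisfy (2.4) and (2.5), with $\sigma^2\ell\to\infty$ and $\sigma^2/\ell\to0$. Then*

$$(\sigma\varepsilon)^{-1}(a_{nB}-a_n)=-H^{-1}S_{nB}+r_{nB},\qquad S_{nB}=\ell^{-1/2}\sum_iW_ig_1(Z_i), \tag{2.6}$$

*where $P_B[|r_{nB}|>\eta]=o_P(1)$ for every $\eta>0$, and (2.1) holds.*

*Conversely, a scheme satisfying (2.4) with $\liminf\sigma^2\ell<\infty$ is not consistent on $\mathcal M$, under any normalization.*

These two theorems give the exact thresholds.

**Theorem 2.3.** (i) *A scheme of degree at most $r$ that is consistent on $\mathcal M$ exists if and only if*

$$\theta\ell=\nu rn/m^2\to\infty .$$

*In that case, let $K$ be a uniformly random subset of $\{1,\dots,n\}$ of size $\lfloor\theta n/2\rfloor$. The weights*

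$$w_s=\binom{|s\cap K|}{r} \tag{2.7}$$

*are consistent, with $\sigma^2=\theta(2-\theta)$.*

(ii) *Let $w_1,\dots,w_n$ be non-negative, exchangeable and independent of the data, with sum $n$. Suppose that $w_1^2$ is uniformly integrable in $n$, and that $n^{-1}\sum(w_i-1)^2$ converges in probability to a constant $\tau^2>0$. Then the scheme (1.1) is consistent on $\mathcal M$ if and only if*

$$\theta^2\ell=\nu r^2n/m^3\to\infty .$$

*In that case one may take $\sigma=\tau\theta$.*

**Remark 2.2.** Part (ii) covers multinomial, Bayesian bootstrap and half-sampling weights. Bose and Chatterjee require $E(w_s-1)^2$ to be bounded below and $o(n)$. For multinomial input this fails under (b) as soon as $m\to\infty$, and under (a) already at $m=\lceil\log_2n\rceil$.

**Remark 2.3.** Suppose $Z_1$ has a fixed bounded density and finite variance, and let $m\to\infty$ with $m=o(n)$. The median of all subsample means corresponds to $f=|a-X|-|X|$, where $X=m^{-1/2}\sum z_i$. The local limit theorem gives (A2) with $\nu=1$, and the bounds on $H$. Also

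$$1\ge m\operatorname{Var}g_1\ge\operatorname{Cov}(g,X)^2/\operatorname{Var}X,$$

and the right side has a positive limit. Product weights with input as in (ii) are therefore consistent for this estimator throughout the range.

**Remark 2.4.** The negative statements concern the class $\mathcal M$, and particular members may tolerate a smaller degree. We make no claim about data-dependent weights, or about signed weights, which can destroy convexity. Condition (A1) is stronger than the second moment condition used for fixed $m$. The assumption $\ell\to\infty$ cannot be dropped from a normal theory: in (2.2), bounded $\ell$ makes $a_n$ an order statistic of bounded rank.

## Appendix A. Proofs of theorems

The letters $c,C$ denote positive constants that do not depend on $n$. The symbols $o_P$ and $O_P$ refer to the joint law of the data and the weights. We write $x\ll y$ for $x=o(y)$.

We begin with the inequality behind Theorem 2.1. Its proof uses two known devices: the entropy proof of the level-one inequality on the cube (Impagliazzo et al., 2014), and the generation of a random subset from random pairs (see Kwan et al., 2019).

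**Lemma A.1.** *If $2m\le n$ and the probability $\pi$ on $\mathcal S$ has degree at most $r$, then*

$$\sum_{i=1}^n\frac{(\pi_i-\rho)^2}{\pi_i+\rho}\le 8r .$$

**Proof.** Let $y$ be uniform on $\{-1,1\}^m$, and let $p$ be a non-negative polynomial on this cube of degree at most $r$. Put $p_0=Ep(y)$ and $p_b=E[y_bp(y)]$. We first show that

$$D:=\sum_{b=1}^mp_b^2\le4r\,p_0^2. \tag{A.1}$$

We may assume $p_0=1$. A polynomial of degree at most $r$ on the cube satisfies $\|p\|_2\le e^r\|p\|_1$ (O'Donnell, 2014, Theorem 9.22). With $\Lambda=\sum p_by_b$, the entropy inequality and Jensen's inequality give

$$D=E[p\Lambda]\le E[p\log p]+\log Ee^{\Lambda}\le\log Ep^2+D/2\le 2r+D/2.$$

This proves (A.1).

Now draw distinct labels $I_1,I_1',\dots,I_m,I_m'$ uniformly at random. Let $S(y)$ contain $I_b$ if $y_b=1$, and $I_b'$ otherwise. The event $T\subset S(y)$ depends on at most $|T|$ signs. So, given the labels, $p(y)=\binom nm\pi(S(y))$ is non-negative and has degree at most $r$. The average of $p_0$ over the labels is $1$. By (A.1) and symmetry, with $0/0=0$,

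$$E[p_1^2/p_0]\le4r/m .$$

Put $\beta=m(n-m)/(n(n-1))$. Given $(I_1,I_1')=(i,j)$, the conditional means of $p_1$ and $p_0$ are

$$\frac{\pi_i-\pi_j}{2\beta}\qquad\text{and}\qquad\frac{\pi_i+\pi_j-2\pi_{ij}}{2\beta}.$$

The conditional Cauchy–Schwarz inequality therefore yields

$$\frac1{2m(n-m)}\sum_{i,j}\frac{(\pi_i-\pi_j)^2}{\pi_i+\pi_j}\le\frac{4r}m .$$

Each summand is convex in $\pi_j$, and the $\pi_j$ have average $\rho$. Jensen's inequality in $j$ finishes the proof. □

Order the labels uniformly at random, and let $A_j$ consist of the first $j$. Put

$$F(j)=\pi\{s:s\cap A_j\ne\emptyset\},\qquad F_0(j)=1-\binom{n-j}m\Big/\binom nm .$$

**Lemma A.2.** *Let $\pi$ be non-random and of degree at most $r$. If $\rho\le1/4$ and $j\le n/2$, then, with an absolute constant $C$,*

$$E|F(j)-F_0(j)|\le C\{(\rho jr/n)^{1/2}+jr/n\}.$$

**Proof.** Let $M_i=(1-F(i))/(1-F_0(i))$. Once $M_i$ vanishes it stays at zero. Condition on the first $i<j$ labels, and suppose $M_i>0$. Let $\pi'$ be $\pi$ conditioned to avoid $A_i$. It has degree at most $r$ on the remaining $n-i$ labels, and $\rho'=m/(n-i)\le2\rho\le1/2$. If $I$ is the next label and $\zeta=\pi'_I-\rho'$, then

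$$M_{i+1}-M_i=-M_i\zeta/(1-\rho').$$

The conditional mean of $\zeta$ is zero, so $(M_i)$ is a martingale with mean one. Lemma A.1 gives, conditionally, $E[\zeta^2/(\zeta+2\rho')]\le16r/n$. Hence

$$E[\zeta^2\,1\{\zeta\le\rho'\}]\le96\rho r/n,\qquad E[\zeta\,1\{\zeta>\rho'\}]\le48r/n .$$

Centre these two parts of $\zeta$ separately. This splits $M_j-1$ into two martingale sums $N'$ and $N''$. Since $0\le M_i\le(1-F_0(j))^{-1}$ and $EM_i=1$, we have $EM_i^2\le(1-F_0(j))^{-1}$. Consequently

$$E(N')^2\le\frac{C\rho jr}{n(1-F_0(j))},\qquad E|N''|\le\frac{Cjr}n .$$

Finally, $|F(j)-F_0(j)|=(1-F_0(j))|M_j-1|$. □

**Proof of Theorem 2.1.** The variable $m\min_{i\le m}Z_i$ is standard exponential. Thus $Q'(a)=1-e^{-a}-\alpha$ for $a>0$, and $a_*=-\log(1-\alpha)\in[\nu/4,\nu]$. With $p=1-e^{-a_*/m}$,

$$\operatorname{Var}g_1=p(1-p)e^{-2a_*(m-1)/m},$$

which is of exact order $\nu/m$. So (A1)–(A3) hold.

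Order the labels by the size of their observations. This ordering is uniform and independent of $\pi$. The right derivative of $Q_{nB}$ on $[mZ_{(j)},mZ_{(j+1)})$ is $F(j)-\alpha$. Therefore

$$J=\min\{j:F(j)\ge\alpha\},\qquad j_0=\min\{j:F_0(j)\ge\alpha\}.$$

A minimizer is non-unique only if some $F(j)$ or $F_0(j)$ equals $\alpha$, which justifies Remark 2.1.

We have

$$\rho(1-F_0(j))\le F_0(j+1)-F_0(j)\le\rho .$$

It follows that $1-e^{-\rho j}\le F_0(j)\le\rho j$, so $\ell/4\le j_0\le\ell+1$. For $j\le j_0+x$ we also have $F_0(j)\le\alpha+\rho(x+1)\le3/4$. In that range the increments of $F_0$ are therefore at least $\rho/4$.

If $|J-j_0|>x$, then either $F(j_0+x)<\alpha$ or $F(j_0-x-1)\ge\alpha$. In both cases

$$|F(j)-F_0(j)|\ge\rho x/4\quad\text{for some }j\in\{j_0-x-1,\ j_0+x\}. \tag{A.2}$$

These two indices lie in $[0,2\ell]\subset[0,n/2]$, and they satisfy $jr/n\le2\rho\theta\ell$. Also $\rho\le1/\ell\le1/8$. Lemma A.2, applied given $\pi$, shows that $E|F(j)-F_0(j)|\le C\rho(1+\theta\ell)$. Markov's inequality gives (2.3).

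If $\theta\ell$ is bounded along a subsequence, then $m\to\infty$ along it. Fix $x$ so that the right side of (2.3) is at most $\eta/2$. With probability at least $1-\eta$ we have $P_B[|J-j_0|\le x]\ge1/2$. There is then an atom of mass at least $1/(4x+2)$. □

We now prepare for Theorem 2.2. A symmetric square-integrable kernel $\phi$ has canonical Hoeffding components $\phi_k$, with $\sum_{k\ge1}\binom mkE\phi_k^2\le E\phi^2$. For non-random $\pi$,

$$\sum_s\pi(s)\phi(Z_s)=E\phi+\sum_i\pi_i\phi_1(Z_i)+R^\pi\phi,$$

$$R^\pi\phi=\sum_{|T|\ge2}\pi\{s:s\supset T\}\,\phi_{|T|}(Z_T).$$

Let $O$ be the size of the intersection of two independent draws from $\pi$, and put $\kappa_k=E\binom Ok/\binom mk$. The terms with $|T|=k$ have total variance $\kappa_k\binom mkE\phi_k^2$. Since $\kappa_k$ is non-increasing in $k$,

$$E(R^\pi\phi)^2\le\kappa_2E\phi^2. \tag{A.3}$$

For $\pi=\mu$ we write the decomposition as $U\phi=E\phi+L\phi+R\phi$. In that case $\kappa_k=\binom mk/\binom nk\le\rho^k$.

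**Lemma A.3.** *Let $2\le m\le n/2$, and let the non-random $\pi$ satisfy $\pi_{ij}\le\pi_i\pi_j$ for $i\ne j$. Put $V=n^{-1}\sum(\pi_i/\rho-1)^2$. Then $\kappa_1=\rho(1+V)$ and $\kappa_2\le2\kappa_1^2$. If $\Pi$ is a uniformly random relabelling of $\pi$, then for every $h:\mathcal S\to\mathbb R$,*

$$E\Big[\sum_s(\Pi(s)-\mu(s))h(s)\Big]^2\le10(\rho V+\kappa_1^2)\sum_s\mu(s)h(s)^2 .$$

**Proof.** The first two claims follow from $EO=\sum\pi_i^2$ and $EO(O-1)=\sum_{i\ne j}\pi_{ij}^2$.

Draw $S,S'$ independently from $\Pi$. Given their overlap $O$, the pair is uniform among all pairs with that overlap. The operator $\mathcal Kh(s)=E[h(S')\mid S=s]$ commutes with relabellings.

The functions on $\mathcal S$ split orthogonally into $m+1$ inequivalent irreducible representations of the symmetric group. The one with index $k\in\{0,\dots,m\}$ contains

$$\chi_k(s)=\prod_{b=1}^k\big(1\{2b-1\in s\}-1\{2b\in s\}\big);$$

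see Filmus (2016). By Schur's lemma, $\mathcal K$ acts on it as a scalar $\lambda_k$. The expectation to be bounded equals $\operatorname{Cov}(h(S),h(S'))$, so it suffices to bound $|\lambda_k|$ for $k\ge1$.

Evaluate $\mathcal K\chi_k$ at a set that contains $1,3,\dots,2k-1$ and omits $2,4,\dots,2k$. For $k=1$ this gives

$$\lambda_1=E\Big[\frac Om-\frac{m-O}{n-m}\Big]=\frac{\rho V}{1-\rho}.$$

For $k\ge2$, $\chi_k(S')$ vanishes unless $S'$ meets both $\{1,2\}$ and $\{3,4\}$. Hence $|\lambda_k|\le\kappa_2+4\rho\kappa_1+4\rho^2\le10\kappa_1^2$. □

In the next proof, the bound on conditional second moments uses the same device as Lemma 2.5 of Ritzwoller and Syrgkanis (2026).

**Lemma A.4.** *Fix $A>0$. Let $\mathcal F_n$ contain at most $\rho^{-A}$ symmetric kernels, each with $|\phi|\le C$ and $E\phi^2\le C\rho^{1/2}$. Then $\max_{\phi\in\mathcal F_n}|R\phi|=o_P(\rho)$.*

**Proof.** Let $R_k\phi=\kappa_k\sum_{|T|=k}\phi_k(Z_T)$, and fix an integer $k_0>A+1$. The sum of the $R_k\phi$ over $k>k_0$ has second moment at most $C\rho^{k_0+1}$. By Chebyshev's inequality and a union bound, it is $o_P(\rho)$ uniformly on $\mathcal F_n$.

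Let $2\le k\le\min(k_0,m)$ and fix $q>\max(4,4A)$. Put $B_j=E[\phi_k^2\mid Z_1,\dots,Z_j]$. Rosenthal's inequality for canonical U-statistics (Ibragimov and Sharakhmetov, 1999; Giné et al., 2000, Section 2) states that

$$E\Big|\sum_{|T|=k}\phi_k(Z_T)\Big|^q\le C_{k,q}\sum_{j=0}^kn^jE\big[(n^{k-j}B_j)^{q/2}\big].$$

Centre $\phi$ successively in each of its first $j$ arguments, and then fix those arguments. The resulting function is bounded by $2^jC$. Its Hoeffding component of order $k-j$ is $\phi_k(z_1,\dots,z_j,\cdot)$. Orthogonality gives $\binom{m-j}{k-j}B_j\le C$, so $n^{k-j}B_j\le C\rho^{j-k}$. Moreover $EB_j\le Cm^{-k}E\phi^2$. Since $\kappa_k\le\rho^k$,

$$E|R_k\phi|^q\le C(\rho^kE\phi^2)^{q/2}+C\sum_{j=1}^k\rho^{(k+j)q/2-j}\le C\rho^{5q/4}.$$

Thus $P[\max_{\mathcal F_n}|R_k\phi|>\eta\rho]\le C\eta^{-q}\rho^{q/4-A}\to0$. □

Assume (A1)–(A3), and translate so that $a_*=0$. By passing to subsequences we may assume that $H$ and $\Sigma$ converge, and we use the same letters for their limits.

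We use the convexity lemma in the following form (Hjort and Pollard, 1993). Suppose that random convex functions satisfy $\Lambda_n(u)\to u^THu/2$ in probability for each $u$. Then the convergence is uniform on compact sets, in probability. If $v_n=O_P(1)$, then $\Lambda_n(u)+v_n^Tu$ has minimizers with probability tending to one, and they equal $-H^{-1}v_n+o_P(1)$.

For $|b|+\delta=o(\nu)$, and with $\mathbf e_j$ the coordinate vectors, define

$$Y_{b,\delta}(z)=\delta^{-1}\sum_{j=1}^d\big[f(b+2d\delta\mathbf e_j,z)+f(b-2d\delta\mathbf e_j,z)-2f(b,z)\big].$$

By (A1) and (A2), $0\le Y_{b,\delta}\le C$ and $EY_{b,\delta}\le C\delta$. Hence also $EY_{b,\delta}^2\le C\delta$.

The function $\psi_b(a,z)=f(a,z)-f(b,z)-(a-b)^Tg(b,z)$ is convex and non-negative. Its values at the points $b\pm2d\delta\mathbf e_j$ add up to $\delta Y_{b,\delta}(z)$. So it is at most $\delta Y_{b,\delta}(z)$ on $|a-b|\le2\delta$, and consequently

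$$\psi_b(\cdot,z)\text{ is Lipschitz on }|a-b|\le\delta,\text{ with constant }Y_{b,\delta}(z). \tag{A.4}$$

**Lemma A.5.** *Under (A1)–(A3), $a_n/\varepsilon\Rightarrow N(0,H^{-1}\Sigma H^{-1})$. If $\rho\ll t\ll\nu$, then for each fixed $u$,*

$$t^{-2}[Q_n(a_n+tu)-Q_n(a_n)]\xrightarrow{P}u^THu/2. \tag{A.5}$$

**Proof.** Put $h_{b,u}=t^{-1}\psi_b(b+tu,\cdot)$. Uniformly for $b$ in a ball of radius $o(\nu)$ about $0$, we have

$$0\le h_{b,u}\le C,\qquad Eh_{b,u}=t(u^THu/2+o(1)),\qquad Eh_{b,u}^2\le Ct .$$

Also

$$t^{-2}[Q_n(b+tu)-Q_n(b)]=t^{-1}Uh_{b,u}+t^{-1}u^TUg(b,\cdot). \tag{A.6}$$

At $b=0$, the first term on the right has variance $O(\rho/t)=o(1)$. By (A.3),

$$\varepsilon^{-1}Ug(0,\cdot)=\ell^{-1/2}\sum_i g_1(Z_i)+o_P(1).$$

This converges in law to $N(0,\Sigma)$ by Lindeberg's theorem, since $g_1$ is bounded. Taking $t=\varepsilon$ proves the first claim.

To prove (A.5), it is enough to find random points $b_n$, not depending on $u$, such that

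$$t^{-1}Uh_{b_n,u}\xrightarrow{P}u^THu/2\ \text{ for each }u,\qquad v_n:=t^{-1}Ug(b_n,\cdot)=O_P(1). \tag{A.7}$$

Indeed, the convexity lemma then gives $u_n:=(a_n-b_n)/t=-H^{-1}v_n+o_P(1)$. Subtracting (A.6) at $u_n$ from (A.6) at $u_n+u$ yields (A.5).

If $t\ge\varepsilon$, we may take $b_n=0$. Arguing along subsequences, it remains to treat $t<\varepsilon$. Let $b_n$ be a point of $t\mathbb Z^d$ nearest to $a_n$. Since $b_n$ depends on the data, we must show that it rarely falls where the curvature of $Q_n$ is atypical.

Fix $u$, $\eta\in(0,1)$ and a large $M$. Let $\mathcal B=\{b\in t\mathbb Z^d:|b|\le M\varepsilon\}$ and $Y_b=Y_{b,dt}$. We can make $\limsup P[b_n\notin\mathcal B]$ arbitrarily small by the choice of $M$. For large $n$,

$$|\mathcal B|\le C(\varepsilon/t)^d\le\rho^{-d}.$$

By (A.4), for $b\in\mathcal B$,

$$E|g(b,\cdot)-g(0,\cdot)|^2\le C\varepsilon. \tag{A.8}$$

Since $t<\varepsilon\le\rho^{1/2}$, Lemma A.4 applies to $Y_b$, to $h_{b,u}$ and to the coordinates of $g(b,\cdot)-g(0,\cdot)$. In addition $Rg(0,\cdot)=O_P(\rho)=o_P(t)$. So, with probability tending to one,

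$$\max_{b\in\mathcal B}\{|RY_b|+|Rh_{b,u}|+|Rg(b,\cdot)|\}\le\eta t. \tag{A.9}$$

Suppose $b_n=b$. Then $|a_n-b|<dt$, and $-Ug(b,\cdot)$ is a subgradient of $a\mapsto U\psi_b(a,\cdot)$ at $a_n$. By (A.4), $|Ug(b,\cdot)|\le UY_b$. Put $D_b=|LY_b|+|Lh_{b,u}|$. If $b\in\mathcal B$ and (A.9) holds, it follows that

$$|\nabla Q(b)+Lg(b,\cdot)|\le Ct+D_b. \tag{A.10}$$

Now fix $b\in\mathcal B$ and $x\ge\eta t$. We bound the probability that (A.10) holds and $x<D_b\le2x$. Split the labels into two halves, and split the i.i.d. sums accordingly as $L=L'+L''$. On one of the halves, say the first, the analogue $D_b'$ of $D_b$ exceeds $x/2$. The sums involved have variance at most $C\rho t$ and summands bounded by $C\rho$. Rosenthal's inequality gives

$$P[D_b'>x/2]\le C(\rho t)^{(d+1)/2}x^{-d-1}.$$

Given the first half, the event in question confines $X=L''g(b,\cdot)$ to a fixed ball of radius $Cx$. By (A3), (A.8) and $\varepsilon=o(\nu)$, we have $\operatorname{Cov}X\ge c\varepsilon^2I$. The summands of $X$ are bounded by $C\rho=o(t)$. Hence

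$$|Ee^{i\omega^TX}|\le e^{-c\varepsilon^2|\omega|^2}\qquad\text{for }|\omega|\le1/x .$$

The concentration inequality of Esseen (1968),

$$\sup_yP[|X-y|\le x]\le C_d\,x^d\int_{|\omega|\le1/x}|Ee^{i\omega^TX}|\,d\omega,$$

shows that the ball has probability at most $C(x/\varepsilon)^d$.

Multiply the two bounds and sum over $x=2^j\eta t$, $j\ge0$. This gives

$$P[\text{(A.10) holds and }D_b>\eta t]\le C(t/\varepsilon)^d(\rho/t)^{(d+1)/2}.$$

The sum of these probabilities over $\mathcal B$ tends to zero. Thus, outside $\{b_n\notin\mathcal B\}$ and an event of vanishing probability, (A.9) holds and $D_{b_n}\le\eta t$. Then

$$|t^{-1}Uh_{b_n,u}-u^THu/2|\le2\eta+o(1),\qquad |v_n|\le t^{-1}UY_{b_n}\le C.$$

This proves (A.7). □

**Proof of Theorem 2.2.** Put $t=\sigma\varepsilon$. Then $t/\rho=\sigma\ell^{1/2}\to\infty$ and $t/\nu=\sigma\ell^{-1/2}\to0$. By (2.4), $V=\sigma^2(1+o_P(1))$. Since $\rho\sigma^2=t^2/\nu$,

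$$\kappa_1=o_P(t),\qquad \rho V+\kappa_1^2=O_P(t^2/\nu). \tag{A.11}$$

Write $\Delta h=\sum_s(\pi(s)-\mu(s))h(s)$, and abbreviate $g(0,Z_s)$ to $g$. Applying (A.3) given $\pi$, and also to $\mu$, shows that $t^{-1}\Delta g=S_{nB}+o_P(1)$. A conditional second moment bound gives $S_{nB}=O_P(1)$.

Fix $u$ and let

$$h(s)=t^{-1}[f(a_n+tu,Z_s)-f(a_n,Z_s)]-u^Tg(0,Z_s).$$

Choose $\delta$ with $\varepsilon+t\ll\delta\ll\nu$. With probability tending to one, (A.4) gives $|h(s)|\le|u|Y_{0,\delta}(Z_s)$ for all $s$. Therefore $\sum\mu(s)h(s)^2=O_P(\delta)$.

By exchangeability, an independent uniform relabelling of $\pi$ does not change its joint law with the data. The function $h$ depends on the data alone. Lemma A.3 and (A.11) thus give $(\Delta h)^2=O_P(t^2\delta/\nu)=o_P(t^2)$. By Lemma A.5,

$$
\begin{aligned}
t^{-2}[Q_{nB}(a_n+tu)-Q_{nB}(a_n)]&=t^{-2}[Q_n(a_n+tu)-Q_n(a_n)]+t^{-1}u^T\Delta g+t^{-1}\Delta h\\
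&=u^THu/2+u^TS_{nB}+o_P(1).
\end{aligned}
$$

The convexity lemma gives (2.6) with $r_{nB}=o_P(1)$. Markov's inequality turns this into the conditional statement.

Next we use the permutation central limit theorem (Hájek, 1961, Theorem 4.1). It concerns non-random centred arrays $(c_i)$ and $(y_j)$ such that $n^{-1}\sum_{i,j}c_i^2y_j^2\to v>0$ and

$$n^{-1}\sum_{i,j}c_i^2y_j^2\,1\{|c_iy_j|>\eta\}\to0\quad\text{for every }\eta>0.$$

For such arrays, with the $c_i$ randomly permuted, $\sum c_iy_i\Rightarrow N(0,v)$.

For $\omega\ne0$ take $c_i=W_i$ and $y_j=\ell^{-1/2}\omega^T(g_1(Z_j)-\bar g_1)$, where $\bar g_1$ is the sample mean. The sum $\sum_j(\omega^Tg_1(Z_j))^2$ has mean $\ell(\omega^T\Sigma\omega+o(1))$ and variance $O(\ell)$. Also $nE|\bar g_1|^2=O(1)$. So $\sum y_j^2\to\omega^T\Sigma\omega$ in probability, while $|y_j|\le C\ell^{-1/2}$.

By (2.4) and (2.5), Hájek's conditions hold in probability. The Cramér–Wold device then shows that the conditional law of $S_{nB}$ converges in probability to $N(0,\Sigma)$. Together with (2.6) and Lemma A.5, this proves (2.1).

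For the converse, use example (2.2) along a subsequence on which $\sigma^2\ell$ is bounded. Making $A_j$ uniform is equivalent to fixing $A_j$ and relabelling $\pi$ at random. Apply Lemma A.3 to $h(s)=1\{s\cap A_j\ne\emptyset\}$. For $j\le2\ell$ we have $\sum\mu(s)h(s)^2\le j\rho\le2\nu$, and so

$$E[(F(j)-F_0(j))^2\mid\pi]\le20\rho^2\{V\ell+(1+V)^2\}=O_P(\rho^2).$$

By (A.2), $J-j_0=O_P(1)$. As in Theorem 2.1, the resulting atom rules out consistency. □

**Proof of Theorem 2.3.** Write $e_k$ for the $k$th elementary symmetric polynomial in $w_1,\dots,w_n$, and suppose $e_r>0$. A set $S$ from the scheme (1.1) can be drawn in two steps. First draw an $r$-set $T$ with probability $\prod_{i\in T}w_i/e_r$. Then add $m-r$ further labels uniformly.

Put $p_i=P[i\in T]$, $x_i=np_i/r$ and $\gamma=(n-m)/(n-r)$, so that $\gamma\to1$. We have $1-\pi_i=\gamma(1-p_i)$, and hence

$$\pi_i/\rho-1=\gamma\theta(x_i-1). \tag{A.12}$$

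Let $e_k'$ denote the elementary symmetric polynomials in the weights other than $w_i$ and $w_j$, with $e'_{-1}=0$. The covariance of $1\{i\in T\}$ and $1\{j\in T\}$ equals

$$w_iw_j\big(e'_{r-2}e'_r-(e'_{r-1})^2\big)/e_r^2,$$

which is non-positive by Newton's inequalities. Hence

$$P[i,j\notin S]\le\gamma^2P[i,j\notin T]\le(1-\pi_i)(1-\pi_j).$$

This is the inequality $\pi_{ij}\le\pi_i\pi_j$. It also holds when $e_r=0$, since then $\pi=\mu$.

(i) Necessity follows from Theorem 2.1. The scheme (2.7) is (1.1) with $w_i=1\{i\in K\}$. Since $\theta n/2=r/(2\rho)$, the size $k=|K|$ satisfies $k\sim\theta n/2$, and $k\ge r$ eventually. Thus $x_i=(n/k)1\{i\in K\}$. By (A.12), for large $n$,

$$V=\gamma^2\theta^2(n/k-1)\sim\theta(2-\theta)=\sigma^2,\qquad \max_i|W_i|\le3\theta^{-1/2}.$$

Also $\theta\le\sigma^2\le1$. If $\theta\ell\to\infty$, all the conditions of Theorem 2.2 hold.

(ii) Put $\delta_n=n^{-1}(r\sum w_i^2)^{1/2}$, which is $o_P(1)$, and work on the event $\delta_n\le1/2$. Any $r$ of the weights add up to at most $n\delta_n$. So $e_r>0$ and

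$$re_r=\sum_{|T|=r-1}\Big(\prod_{i\in T}w_i\Big)\Big(n-\sum_{i\in T}w_i\Big)\ge n(1-\delta_n)e_{r-1}.$$

Since $p_i\le w_ie_{r-1}/e_r$, we obtain $0\le x_i\le(1+2\delta_n)w_i$. In particular $|x_i-w_i|\le w_i$. Because $\sum x_i=\sum w_i=n$, we also have $n^{-1}\sum|x_i-w_i|\le4\delta_n$. For every $M$, therefore,

$$n^{-1}\sum_i(x_i-w_i)^2\le4M\delta_n+n^{-1}\sum_i w_i^2\,1\{w_i>M\}.$$

By uniform integrability the left side is $o_P(1)$. With $\sigma=\tau\theta$, (A.12) now gives (2.4). It also gives $|W_i|\le C(1+w_i)$, from which (2.5) follows. Finally $\sigma^2/\ell\to0$. The two parts of Theorem 2.2 show that the scheme is consistent on $\mathcal M$ exactly when $\theta^2\ell\to\infty$. □
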